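# Worst-Case Critical Values for the Paired-Multinomial Test and for the Stuart–Maxwell Test of Marginal Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Microbiome studies often record two vectors of taxon counts per subject. Shi and Li (2017) modeled such pairs as multinomial given two latent compositions with an unrestricted joint law, and derived an asymptotic $F$ test of equal mean compositions. This paper determines, up to absolute constants, how large their statistic can be under the null hypothesis. The setting has $d$ taxa, $n>d$ subjects and a common depth of $N$ reads per sample. On the chi-square scale the nominal critical value has order $d$. At a fixed level of at most $1/2$, the smallest critical value that is valid for every null law is shown to have order $\min(n,Nd^2)$ when $N\ge2$. When $N=1$ the statistic is equivalent to the Stuart–Maxwell statistic for a square table, and the order is $\min(n,d^2/\log d)$. The dependence on the level is also determined. The lower bounds come from explicit examples with uniform mean compositions. They show that the worst-case type I error of the $F$ test tends to one whenever $n/d\to\infty$ and $Nd\to\infty$, and that permuting within pairs does not correct it.

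## 1 Introduction

Sequencing a microbial community produces a vector of read counts over bacterial taxa. When a subject is sampled at two times or at two body sites, the two vectors are dependent, and each is overdispersed relative to a multinomial vector. The Dirichlet multinomial test of La Rosa et al. (2012) accounts for the overdispersion but not for the pairing. The paired multinomial (PairMN) model of Shi and Li (2017) accounts for both by leaving the joint law of the latent compositions unspecified. Their test compares a Hotelling-type statistic with an $F$ distribution and is applied at each node of a taxonomic tree.

The test requires more subjects than taxa. Its justification is a limit theorem in which the null law and the number of taxa are fixed and the depths are bounded. Since the depth usually far exceeds the number of subjects, it is natural to ask how far this guarantee extends, and what critical value would protect against the whole null hypothesis. With one read per sample, this is a question about the tests of marginal homogeneity of Stuart (1955), Bhapkar (1966) and Maxwell (1970). Versions of those tests for clustered data were compared by simulation in Yang et al. (2011), where the Bhapkar version was found to be liberal.

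General results on Hotelling's statistic do not settle the question. For symmetric observations, Eaton and Efron (1970) and Pinelis (1994) proved finite-sample comparisons with the chi-square distribution. Equal means, however, do not imply symmetric differences. Without symmetry, the exponential inequalities of Bertail et al. (2008) and the approximations of Liu et al. (2026) rely on control of standardized moments, and these moments are unbounded over the PairMN model. Li et al. (2026) gave conditions for the $F$ approximation in growing dimension, together with Pareto-type counterexamples. That a rare, unobserved value can invalidate a test of a mean goes back to Bahadur and Savage (1956). In bounded regression, Vaškevičius and Zhivotovskiy (2023) showed that points of high leverage can cost constrained least squares an extra power of the dimension. The worst-case order of the statistic for paired categorical data does not appear to have been found before, even for one read.

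In this paper, matching upper and lower bounds are proved for every $n>d\ge2$, every common depth $N$ and every level $\alpha\le1/2$. For large $n$ and fixed $\alpha$, the nominal critical value must be multiplied by a factor of order $Nd$ if $N\ge2$, and of order $d/\log d$ if $N=1$. The polynomial size of this factor is due to the multinomial sampling of reads. For arbitrary paired counts with $N\ge2$, it can be exponential in $d$.

Section 2 recalls the model and rewrites the statistic. Section 3 states the main theorem, and Section 4 constructs the examples. Section 5 draws consequences for the $F$ test and for the global test on a tree. Limitations are discussed in Section 6, and the proofs are collected in the Appendix.

## 2 Paired Multinomial Model and the Associated Test Statistic

### 2.1 Paired multinomial data with a common depth

Let $(P_{i1},P_{i2})$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.) pairs of probability vectors in $\mathbb R^d$, with $n>d\ge2$. Given these pairs, the count vectors
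$$X_{it}\sim\text{Multinomial}(N,P_{it}),\qquad i=1,\dots,n,\quad t=1,2,$$
are independent. Write $\pi_t=\mathbb EP_{it}$. A *null law* is any law of $(P_{i1},P_{i2})$ with $\pi_1=\pi_2$.

Throughout, $e_j$ is a coordinate vector, $\dagger$ denotes the Moore–Penrose inverse, and $c,C$ are positive absolute constants whose values may change.

### 2.2 The statistic on the chi-square scale

Put $D_i=X_{i1}-X_{i2}$ and
$$Q=\Big(\sum_iD_i\Big)^{\!\top}\Big(\sum_iD_iD_i^\top\Big)^{\!\dagger}\Big(\sum_iD_i\Big)=\max_{f\in\mathbb R^d}\sum_{i=1}^n\big\{2f^\top D_i-(f^\top D_i)^2\big\}.\tag{1}$$
This is the fitted sum of squares in the regression of the constant $1$ on $D_i$. Hence $0\le Q\le n$, and the fitted values $y_i$ satisfy
$$\sum_iy_i=\sum_iy_i^2=Q.\tag{2}$$

The statistic of Shi and Li (2017) is
$$F=\frac{n-d+1}{(n-1)(d-1)}(\hat\pi_1-\hat\pi_2)^\top\widehat\Sigma^\dagger(\hat\pi_1-\hat\pi_2),$$
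where $\hat\pi_t=\sum_iX_{it}/(nN)$ and $\widehat\Sigma$ is the covariance estimator in their Lemma 1. It is referred to the $F_{d-1,n-d+1}$ distribution.

**Lemma 1.** *With a common depth $N$, the matrix $n\widehat\Sigma$ is the sample covariance matrix of the vectors $D_i/N$. On the event $Q<n$,*
$$F=\frac{n-d+1}{d-1}\cdot\frac{Q}{n-Q}.$$

For $N=1$, $Q$ is the Stuart–Maxwell statistic, $nQ/(n-Q)$ is Bhapkar's statistic, and the null laws generate all $d\times d$ probability tables with equal margins.

## 3 Critical Values Valid for Every Null Law

The smallest critical value that guarantees level $\alpha$ is
$$q_\alpha(n,d,N)=\inf\{q:\ \mathbb P(Q>q)\le\alpha\text{ under every null law}\}.$$
If only laws with exchangeable $P_{i1}$ and $P_{i2}$ were allowed, Theorem 6.2 of Pinelis (1994) would give $\mathbb P(Q\ge q)\le(2e^3/9)\,\mathbb P(\chi^2_{d-1}\ge q)$. A critical value of order $d+\log(1/\alpha)$ would then suffice.

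Two lemmas control $Q$ without this symmetry. The first limits how far out in the tail the mean of a linear contrast can be balanced.

**Lemma 2.** *Let $B=Nd$. Under any null law and for any $f\in\mathbb R^d$, the variable $S=f^\top D_1$ satisfies*
$$\mathbb E\big[S\,1\{S^2\le B\}\big]\le100\,\mathbb E\min(S^2,B).$$

The second lemma produces the logarithm when $N=1$. In that case each subject is an arrow from one taxon to another.

**Lemma 3.** *Consider $n$ i.i.d. arrows on $d$ vertices, with loops allowed. Let $A,A'$ be disjoint nonempty vertex sets, and call $S$ a cut if $A\subseteq S$ and $S\cap A'=\emptyset$. Suppose that the expected number of arrows leaving each cut is at least $\mu>0$. Then the minimum $M$, over all cuts, of the observed number of arrows leaving the cut satisfies*
$$\mathbb EM\ge\frac\mu8e^{-8d/\mu}-1.$$

**Theorem 1.** *Let $n>d\ge2$, $N\ge1$ and $0<\alpha\le1/2$. Put $x=\log(1/\alpha)$ and*
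$$\Gamma=\begin{cases}x+d,&N\ge2,\\[3pt] x+\dfrac{d}{\log(e+d/x)},&N=1.\end{cases}$$
*There are absolute constants $c_0,C_0>0$ such that*
$$c_0\min(n,Nd\,\Gamma)\le q_\alpha(n,d,N)\le C_0\min(n,Nd\,\Gamma).$$

Thus, for $N\ge2$ and $n\le Nd^2$, a valid critical value is a constant fraction of $n$, the largest value that $Q$ can take.

**Remark 1.** The upper bound fails for general paired counts with totals $N\ge2$ and equal means. Label the taxa $0,\dots,d-1$, put $e_d=e_0$, and let $s=\min(n,\eta N^{d-1})$ with $0<\eta<1$. For $j=0,\dots,d-1$, give probability $sN^{j-d+1}/(2n)$ to
$$X_{i1}=Ne_{j+1},\qquad X_{i2}=e_j+(N-1)e_0,$$
and give the remaining probability to a pair of equal vectors. The sum defining $\mathbb ED_i$ telescopes to zero. The vector with $f_0=0$, $f_{d-1}=-1$ and $f_j=Nf_{j+1}-1$ for $1\le j\le d-2$ has $f^\top D_i=1$ for every type $j\ge1$. Type $0$ appears with probability at most $\eta/2$. By (1) and Chebyshev's inequality for the number of subjects of type $d-1$, $\mathbb P(Q\ge s/4)\ge1-\eta/2-8/s$.

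## 4 Construction of Null Laws with a Large Statistic

### 4.1 A chain of taxa and three ways to balance it

Let $L=\lfloor d/2\rfloor$. Label $L+1$ of the taxa $0,\dots,L$, and let $U$ be the set of the other $u=d-L-1$ taxa. A *type* $(p,p')$ has *weight* $w$ if $(P_{i1},P_{i2})=(p,p')$ with probability $w/n$. Fix $0<k\le n/(2Nd)$.

The *forward* types are
$$\big((1-N^{-1})e_{j-1}+N^{-1}e_j,\ e_{j-1}\big),\qquad j=1,\dots,L,$$
each with weight $Nk$. A forward subject moves on average one read one step along the chain. The total forward weight is $m=NLk$, and the weighted sum of the differences $p-p'$ is $k(e_L-e_0)$.

This sum is cancelled by one of the following sets of *return* types.

* **(a)** The single type $(e_0,e_L)$, with weight $k$.
* **(b)** For $N\ge2$ and $u\ge1$, the types $(e_0,p_U)$ and $(p_U,e_L)$, each with weight $k$, where $p_U$ is uniform on $U$.
* **(c)** For $N=1$, take $b=\lceil4k\rceil$ disjoint paths $(v_1,\dots,v_\ell)$ in $U$, which requires $b\ell\le u$. On each path put $v_0=L$ and $v_{\ell+1}=0$, and give weight $k/b$ to each type $(e_{v_{j+1}},e_{v_j})$, $j=0,\dots,\ell$.

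In each case the weighted sums of $p$ and of $p'$ agree, and each of their coordinates is at most $Nk\le n/(2d)$. Add *idle* types $(e_j,e_j)$ with the weights that raise every coordinate to $n/d$. The result is a null law with $\pi_1=\pi_2=(1/d,\dots,1/d)$, under which a subject is idle with probability at least $1/2$.

Choice (a) is the device of Bahadur and Savage (1956), and it works only when no return subject is observed. Under (b) and (c), many return subjects may be observed, but the regression in (1) can use the taxa in $U$ to neutralize all of them.

### 4.2 Size of the statistic

**Lemma 4.** *Under these laws, $\mathbb P(Q\ge m/4)\ge(1-48/m)\beta$, where*
$$\beta=e^{-4k}\ \text{ for (a)},\qquad\beta=(1-16k/u)_+\ \text{ for (b)},\qquad\beta=\exp(-d\,2^{-\ell})\ \text{ for (c)}.$$

The orders in Theorem 1 are therefore reached with probability close to one.

**Theorem 2.** *Let $n>d\ge2$. Put $\Delta=\min(n,Nd^2)$ if $N\ge2$, and $\Delta=\min(n,d^2/\log d)$ if $N=1$. For every $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, with the following property. Whenever $c_\eta\Delta\ge1$, some null law with $\pi_1=\pi_2=(1/d,\dots,1/d)$ satisfies*
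$$\mathbb P(c_\eta\Delta\le Q<n)\ge1-\eta.$$

**Remark 2.** Exact zeros in the latent compositions are not needed. Replace $P_{it}$ by $(1-\epsilon)P_{it}+\epsilon V_{it}$, with independent $V_{it}$ uniform on the simplex. The means are unchanged, the latent law has a density, and the law of the sample moves by at most $2nN\epsilon$ in total variation.

## 5 Consequences for the F Test and for Tests on a Taxonomic Tree

### 5.1 Test at a single node

**Corollary 1.** *Fix $0<\alpha\le1/2$.*

1. *Suppose that $n/d\to\infty$ and $Nd\to\infty$. Then the supremum, over null laws with uniform means, of the rejection probability of the nominal level $\alpha$ $F$ test tends to one. The same holds for the test that calibrates $Q$ by swapping the two samples within subjects.*
2. *If $n\ge2C_0Nd\,\Gamma$, the test that rejects when $F>4C_0N\Gamma$ has level $\alpha$ under every null law.*

Theorem 1 of Shi and Li (2017) concerns a fixed law and is not contradicted. The first statement shows that no uniform version holds if either the depth or the number of taxa diverges, however fast $n$ grows.

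### 5.2 Global test based on Fisher's method

For a tree with $K$ internal nodes, one of the global tests of Shi and Li (2017) compares $-2\sum_{j=1}^K\log p_j$ with $\chi^2_{2K}$, where $p_j$ is the $p$-value of the $F$ test at node $j$. A single node can invalidate this test.

**Corollary 2.** *Fix $0<\alpha\le1/2$, and suppose that the root splits $N$ reads among $d$ categories. If $\Delta/(d+K)\to\infty$, then the supremum over the global null hypothesis of the rejection probability of this test tends to one.*

## 6 Discussion

This paper has measured what the unrestricted latent law of the PairMN model costs the $F$ statistic. For a fixed level and sufficiently large $n$, the worst-case critical values of $Q$ compare as follows.

| Null hypothesis | Order of the critical value |
|---|---|
| Exchangeable pairs (Pinelis, 1994) | $d$ |
| Marginal homogeneity, $N=1$ | $d^2/\log d$ |
| PairMN with equal means, $N\ge2$ | $Nd^2$ |
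| Arbitrary paired counts with equal means, $N\ge2$ | at least $N^{d-1}$ |

The results have several limits. They concern this statistic and are not lower bounds for all tests. The examples are extreme laws that depend on $n$, so they do not predict the error rate in a typical study. The constants are not optimized, and $C_0$ is too large for practical calibration.

The upper bound assumes a common depth, as after rarefying without replacement. With unequal depths, Lemma 1 no longer holds and $\widehat\Sigma$ can be indefinite. The worst case in that setting is left open.

## Appendix - Proofs

### Proof of Lemma 1

Let $s_1,s_2,s_{12}$ be the sample covariance and cross-covariance matrices of $X_{i1}/N$ and $X_{i2}/N$. In the notation of Shi and Li (2017), a common depth gives $N_{\cdot t}=nN$, $N_{ct}=N$, $\mathbf S_t=Ns_t$ and $\widehat\Sigma_{12}=s_{12}$. Their estimator becomes
$$\sum_{t=1}^2\frac{\mathbf S_t+(N-1)\mathbf G_t+(N-1)(\mathbf S_t-\mathbf G_t)}{nN^2}-\frac{s_{12}+s_{12}^\top}{n}=\frac{s_1+s_2-s_{12}-s_{12}^\top}{n}.$$
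Their within-sample matrix $\mathbf G_t$ cancels, so the formula is also meaningful for $N=1$.

Put $A=\sum D_iD_i^\top$ and $z=\sum D_i$. If $Q<n$, the Sherman–Morrison formula on the range of $A$ gives $z^\top(A-zz^\top/n)^\dagger z=nQ/(n-Q)$. The expression for $F$ follows. ∎

### Proof of Lemma 2

Let $I_1,\dots,I_N$ and $J_1,\dots,J_N$ be the taxa of the reads in the two samples. Then $S=\sum_r\xi_r$, where the variables $\xi_r=f_{I_r}-f_{J_r}$ are i.i.d. given the latent compositions. Put $\chi(z)=\max\{-d,\min(z,1)\}$.

Order the coordinates of $f$, and obtain $g$ by shortening to $1$ every gap between consecutive values that exceeds $1$. If $f_j\ge f_l$, then
$$\min(f_j-f_l,1)\le g_j-g_l\le\min(f_j-f_l,d).$$
Hence $\chi(f_j-f_l)\le g_j-g_l$ for all $j,l$, and
$$\mathbb E\chi(\xi_1)\le g^\top(\pi_1-\pi_2)=0.$$
It therefore suffices to show, conditionally on the latent compositions, that
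$$\mathbb EY\le100Ba,\qquad\text{where }Y=S1\{S^2\le B\}-\sum_r\chi(\xi_r),\quad a=\mathbb E\min(S^2/B,1).$$
All remaining expectations are conditional. Since $Y\le\sqrt B+Nd\le2B$, the claim holds if $a>1/4$. Assume $a\le1/4$.

Let $\varphi$ be the characteristic function of $\xi_1/\sqrt B$. For $0\le\omega\le1$,
$$\operatorname{Re}\{\varphi(\omega)^N\}=\mathbb E\cos(\omega S/\sqrt B)\ge1-2a\ge1/2.$$
Write $\varphi=\exp\{(-\rho+\mathrm i\vartheta)/N\}$, with $\rho\ge0$ and $\vartheta$ continuous and vanishing at $0$. Then $e^{-\rho}\cos\vartheta\ge1-2a$. This gives $\rho\le4a$, $1-\cos\vartheta\le2a$ and, by continuity, $|\vartheta|\le\pi/3$. By convexity of $1-\cos$ on $[0,\pi/3]$,
$$1-\operatorname{Re}\varphi\le\rho/N+1-\cos(\vartheta/N)\le6a/N.$$
Integrating over $\omega\in[0,1]$ and using $1-(\sin z)/z\ge\min(z^2,1)/7$ gives
$$a':=N\,\mathbb E\min(\xi_1^2/B,1)\le42a.$$

On the event that $S^2\le B$ and all $\xi_r^2\le B$,
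$$Y\le\sum_r(\xi_r-1)_+\le\tfrac14\sum_r\min(\xi_r^2,B).$$
The complementary event has probability at most $a+a'$. Therefore $\mathbb EY\le Ba'/4+2B(a+a')\le100Ba$. ∎

### Proof of Lemma 3

Adding an arrow raises $M$ by $0$ or $1$. If $n'\sim\text{Poisson}(n/2)$, then $\mathbb E(n'-n)_+\le\operatorname{Var}(n')/(2n)<1$. It is thus enough to prove $\mathbb EM\ge(\mu/8)e^{-8d/\mu}$ for a sample of $n'$ arrows. In that sample the counts of the different arrows are independent Poisson variables.

Contract $A$ to a source and $A'$ to a sink, and use the expected counts as capacities. By the max-flow min-cut theorem there is an acyclic flow $(\phi_{vw})$ of value $\mu'=\mu/2$. Thin the arrows so that the count from $v$ to $w$ is $\text{Poisson}(\phi_{vw})$. This can only reduce $M$. Put $\phi_v=\sum_w\phi_{vw}$.

The thinned graph can be generated from stacks, as in Diaconis and Fulton (1991). Each vertex $v$ with $\phi_v>0$ has an infinite stack of i.i.d. arrows, each pointing to $w$ with probability $\phi_{vw}/\phi_v$. The graph consists of the top $T_v$ arrows of each stack, with independent $T_v\sim\text{Poisson}(\phi_v)$.

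Release a $\text{Poisson}(\mu'/4)$ number of walkers from the source, one after another. At every vertex a walker takes the first unused arrow of the infinite stack, until it reaches the sink. The paths are i.i.d. Markov paths, independent of $(T_v)$. By flow conservation and acyclicity, a path visits $v$ with probability $\phi_v/\mu'$. So the number $V_v$ of walkers visiting $v$ is $\text{Poisson}(\phi_v/4)$. Here and below the sink is excluded.

Call a walker *good* if $V_v\le T_v$ at every vertex of its path. Good walkers use disjoint sets of arrows of the graph, and each leaves every cut. Hence $M$ is at least the number of good walkers. The numbers of walkers on the different paths $\gamma$ are independent Poisson variables. The identity $\mathbb E[Zh(Z)]=(\mathbb EZ)\,\mathbb Eh(Z+1)$ for Poisson $Z$ gives
$$\mathbb EM\ge\frac{\mu'}4\sum_\gamma\mathbb P(\gamma)\,\mathbb P(V_v<T_v\text{ for all }v\in\gamma).$$
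The events $\{V_v<T_v\}$ are increasing in the $T$'s and decreasing in the path counts. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. Also,
$$\mathbb P(V_v\ge T_v)\le\mathbb E2^{V_v-T_v}=e^{-\phi_v/4},\qquad-\log(1-e^{-\phi_v/4})\le\frac1{e^{\phi_v/4}-1}\le\frac4{\phi_v}.$$
Jensen's inequality over $\gamma$ now yields
$$\mathbb EM\ge\frac{\mu'}4\exp\Big(-\sum_{v:\,\phi_v>0}\frac{\phi_v}{\mu'}\cdot\frac4{\phi_v}\Big)\ge\frac\mu8e^{-8d/\mu}.\qquad∎$$

### Proof of Lemma 4

If subject $i$ has forward type $j$, then $D_i=W_i(e_j-e_{j-1})$ with $W_i\sim\text{Binomial}(N,1/N)$. This distribution has mean $1$, second moment at most $2$ and fourth moment at most $15$. Put $W_i=0$ for all other subjects, and let $R=\sum_i(W_i-W_i^2/4)$. Then $\mathbb ER\ge m/2$ and $\operatorname{Var}R\le3m$, so $\mathbb P(R\ge m/4)\ge1-48/m$.

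Let $\mathcal E$ be the event that some $f$ has $f_j=j/2$ for $j=0,\dots,L$ and $f^\top D_i=0$ for every return subject. On $\mathcal E$, (1) gives $Q\ge R$.

Condition on the set of forward subjects and on their data. The other subjects are i.i.d., and a return type of weight $w$ has conditional probability at most $2w/n$. It remains to show that $\mathcal E$ has conditional probability at least $\beta$.

**(a)** No return subject occurs with probability at least $(1-2k/n)^n\ge e^{-4k}$, since $2k/n\le1/2$.

**(b)** A return subject has $D_i=Ne_0-Y_i$ or $D_i=Y_i-Ne_L$, where the $Y_i$ are independent $\text{Multinomial}(N,p_U)$ vectors. If they are linearly independent, the coordinates of $f$ in $U$ can be chosen so that $\mathcal E$ holds.

Dependence is bounded by a parity count, as for sparse binary matrices (Calkin, 1997). A dependence yields an integer relation with coprime coefficients. Reducing it modulo $2$ gives a nonempty subfamily whose sum has only even coordinates. Let $Z$ be the average of $u$ independent random signs. A given subfamily of size $s$ has an even sum with probability
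$$\mathbb EZ^{Ns}\le\mathbb EZ^{2s}\le(2s-1)!!\,u^{-s}\le2^ss!\,u^{-s}.$$
The first inequality uses $N\ge2$. The expected number of subfamilies of size $s$ is at most $(4k)^s/s!$. For $k\le u/16$, dependence therefore has probability at most $\sum_{s\ge1}(8k/u)^s\le16k/u$.

**(c)** Suppose that every path has a type that does not occur. Setting $f=f_L$ before the first missing type and $f=f_0$ after it shows that $\mathcal E$ holds.

Reveal the subjects of the $b$ paths one path at a time. Idle subjects are never revealed, and $k/b\le1/4$. So each unrevealed subject has any given return type with conditional probability at most $1/(2n)$. All $\ell+1$ types of the next path therefore occur with conditional probability at most $n^{\ell+1}(2n)^{-\ell-1}=2^{-\ell-1}$. Thus $\mathcal E$ has conditional probability at least $(1-2^{-\ell-1})^b\ge\exp(-d\,2^{-\ell})$. ∎

### Proof of Theorem 1: lower bound

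In Lemma 4, $\beta\ge\sqrt\alpha$ whenever $k\le k_0$, with the following values of $k_0$:

* for (a), $k_0=x/8$;
* for (b), $k_0=u/64$;
* for (c), with $x<d$ and $\ell=\lceil\log_2(2d/x)\rceil$, $k_0=\lfloor u/\ell\rfloor/4$.

Recall that $x\ge\log2$. If $x\ge d$, or if $d$ is below a suitable absolute constant, then (a) has $k_0\ge c\Gamma$. Otherwise $u\ge d/4$ and $\ell\le\min\{u,C\log(e+d/x)\}$, so the better of the two available choices has $k_0\ge c\Gamma$.

Take $k=\min\{k_0,n/(2Nd)\}$. Since $L\ge d/3$, this gives $m\ge c\min(n,Nd\,\Gamma)$. If $m\ge200$, then $\mathbb P(Q\ge m/4)\ge0.76\sqrt\alpha>\alpha$, so $q_\alpha\ge m/4$.

If $m<200$, it suffices to show $q_\alpha\ge c$. Give probability $1/2$ to each of $(e_0,e_1)$ and $(e_1,e_0)$. Then $Q=(\sum\epsilon_i)^2/n$ for independent random signs $\epsilon_i$. For $n\ge3$, $\mathbb P(Q=0)\le3/8$. Together with the central limit theorem, this gives an absolute $c>0$ with $\mathbb P(Q\ge c)>1/2$ for all $n\ge3$. ∎

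### Proof of Theorem 1: upper bound for $N\ge2$

Since $Q\le n$, it suffices to prove
$$\mathbb P\{Q>CNd(d+x)\}\le e^{-x}.\tag{3}$$
The argument is valid for all $N\ge1$. Leverages are used to control leave-one-out errors, as in Forster and Warmuth (2002). These errors are then converted into a tail bound by summing over a suffix of the sample, following Aden-Ali et al. (2023).

*Step 1: an exponential inequality.* Let $B=Nd$, $\theta=1/(102^2B)$ and
$$\psi(s)=s1\{s^2\le B\}-101\min(s^2,B).$$
Then
$$\max(s-102s^2,\,-102B)\le\psi(s)\le1,\qquad\theta\psi(s)^2\le\min(s^2,B).$$
Lemma 2 and the bound $e^z\le1+z+z^2$ for $z\le1$ give $\mathbb E\exp\{\theta\psi(f^\top D_1)\}\le1$ for every fixed $f$.

Let $Q_j$ be the statistic computed from the first $j$ subjects, and let $\hat f_j$ be the corresponding maximizer of least norm in (1). Put $\kappa=1/(32\cdot102)$ and
$$\Lambda=\sum_{n/2<j\le n}\psi(\kappa\hat f_{j-1}^\top D_j).$$
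Successive conditioning gives $\mathbb Ee^{\theta\Lambda}\le1$.

*Step 2: a deterministic leave-one-out bound.* In the regression on the first $j$ subjects, let $y_i$ be the fitted values and $h_i$ the diagonal entries of the hat matrix. Let $z_i$ be the prediction at $D_i$ from the least-norm fit without subject $i$. Replacing the $i$th response by $z_i$ makes that fit a least squares fit to all $j$ points. Hence $z_i=y_i-h_i+h_iz_i$.

If $h_i\le1/2$, it follows that
$$z_i\ge y_i-2h_i(|y_i|+1)\ge y_i-y_i^2/4-4h_i,\qquad z_i^2\le8y_i^2+4h_i.$$
Since $\psi(\kappa z_i)\ge\kappa(z_i-z_i^2/32)$, this gives
$$\psi(\kappa z_i)\ge\kappa(y_i-y_i^2/2)-206Bh_i.$$
The same inequality holds if $h_i>1/2$, because $\psi\ge-102B$ and $\kappa(y_i-y_i^2/2)\le B$. Summing, and using (2) and $\sum h_i\le d$,
$$\sum_{i=1}^j\psi(\kappa z_i)\ge\kappa Q_j/2-206Bd.\tag{4}$$

*Step 3: averaging over orderings.* Let $\mathcal S$ be the unordered sample of all $n$ differences. Substituting $\hat f_n$ in the maximum that defines $Q_j$ shows $\mathbb E(Q_j\mid\mathcal S)\ge jQ/n$. By exchangeability and (4),
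$$\mathbb E(\Lambda\mid\mathcal S)\ge\sum_{n/2<j\le n}\Big(\frac{\kappa Q}{2n}-\frac{206Bd}{j}\Big)\ge\frac{\kappa Q}4-206Bd.$$
Jensen's inequality and Step 1 give $\mathbb E\exp(\theta\kappa Q/4)\le\exp(206\theta Bd)\le e^d$. Markov's inequality proves (3). ∎

### Proof of Theorem 1: upper bound for $N=1$

It must be shown that $\mathbb P(Q>Cd\,\Gamma)\le e^{-x}$. If $x<d^{4/5}$, raising $x$ to $d^{4/5}$ increases $\Gamma$ by at most a constant factor. So assume $x\ge d^{4/5}$, and put $r=d/x\le d^{1/5}$. For bounded $r$, (3) suffices. Hence assume that $r$, and therefore $d$, exceeds a large absolute constant. Then $d/\log r\le2\Gamma$.

Write $D_i=e_{I_i}-e_{J_i}$ and view subject $i$ as an arrow from $J_i$ to $I_i$. Under the null, the expected numbers of arrows entering and leaving any set are equal.

*Step 1: a regularized bound.* With probability at least $1-e^{-d}$, every $g\in\mathbb R^d$ satisfies
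$$\sum_ig^\top D_i\le C\sqrt d\,\Big\{\sum_i(g^\top D_i)^2+d\|g\|^2\Big\}^{1/2}.\tag{5}$$

To see this, put $V=n\mathbb ED_1D_1^\top+\rho d\,\mathrm{Id}$ and $Z_i=V^{-1/2}D_i$, where $\rho$ is a large absolute constant. For a unit vector $v$, $(v^\top Z_i)^2\le2/(\rho d)$ and $n\mathbb E(v^\top Z_1)^2\le1$. By Bernstein's inequality, each of the bounds
$$\sum_iv^\top Z_i\le C\sqrt d,\qquad\Big|\sum_i\{(v^\top Z_i)^2-\mathbb E(v^\top Z_i)^2\}\Big|\le\frac14$$
fails with probability at most $e^{-4d}$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points (Vershynin, 2018, Chapter 4). Outside probability $e^{-d}$, it gives $\|\sum Z_i\|\le2C\sqrt d$ and $\|\sum(Z_iZ_i^\top-\mathbb EZ_iZ_i^\top)\|\le1/2$. The second bound implies $g^\top Vg\le2\sum(g^\top D_i)^2+2\rho d\|g\|^2$. The Cauchy–Schwarz inequality then gives (5).

*Step 2: net flow between two small sets.* Fix disjoint nonempty sets $A,A'$ with $|A|+|A'|\le d^{3/4}$. Call an arrow *local* if it joins $A$ and $A'$ in either direction. Let $z$ be the number of local arrows. Let $\nu$ be the number from $A'$ to $A$ minus the number from $A$ to $A'$, and put $\mu=\mathbb E\nu$. Define $M$ as in Lemma 3 after turning the local arrows into loops. The claim is that, with probability at least $1-4e^{-4x}$,
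$$\nu\le C\sqrt{\Gamma z}+16r^{1/4}M.\tag{6}$$

By Bernstein's inequality, outside probability $2e^{-4x}$, both $\nu\le\mu+C\sqrt{x\,\mathbb Ez}+Cx$ and $\mathbb Ez\le2z+Cx$ hold. It suffices to show that, outside probability $2e^{-4x}$,
$$\mu\le64d/\log r+16r^{1/4}M.\tag{7}$$
Indeed, these three bounds give (6) when $z\ge\Gamma$, and $\nu\le z\le\sqrt{\Gamma z}$ otherwise.

To prove (7), assume $\mu>64d/\log r$. Let $\lambda_S$ be the expected number of nonlocal arrows leaving a cut $S$. The null hypothesis makes $\lambda_S$ equal to $\mu$ plus the expected number of nonlocal arrows entering $S$. Hence $\lambda_S\ge\mu$.

Call $S$ *heavy* if $\lambda_S>16d$, and *light* otherwise. By Chernoff's bound, outside probability $2^de^{-2d}\le e^{-4x}$, every heavy cut is left by at least $\mu/2$ nonlocal arrows. This proves (7) if there are no light cuts.

Otherwise $\mu\le16d$. Let $M^*\ge M$ be the minimum over light cuts only. By Lemma 3,
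$$\mathbb EM^*\ge\frac{8d}{\log r}\,r^{-1/8}-1\ge2dr^{-1/4}.$$
Let $M^*_{-i}$ be the same minimum without arrow $i$, and let $\mathcal F_i$ be generated by the first $i$ arrows. Put $\zeta_i=\mathbb E(M^*-M^*_{-i}\mid\mathcal F_i)\in[0,1]$. The Doob martingale of $M^*$ has increments $\zeta_i-\mathbb E(\zeta_i\mid\mathcal F_{i-1})$.

Given the other arrows, choose a light cut that attains $M^*_{-i}$. Arrow $i$ can raise the minimum only if it is nonlocal and leaves this cut. Therefore $\mathbb E(\zeta_i^2\mid\mathcal F_{i-1})\le16d/n$. The bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ yields $\mathbb E\exp\{-s(M^*-\mathbb EM^*)\}\le e^{8s^2d}$ for $s>0$. Consequently,
$$\mathbb P(M^*<dr^{-1/4})\le\exp(-x\sqrt r/32)\le e^{-4x}.$$
Outside the two exceptional events, $M\ge\min(\mu/2,dr^{-1/4})\ge\mu/(16r^{1/4})$. This proves (7), and hence (6).

There are at most $(2d+1)^{d^{3/4}}\le e^x$ pairs $(A,A')$. Thus (5) holds, and (6) holds for all pairs, outside probability $e^{-d}+4e^{-3x}\le e^{-x}$. The rest of the proof is deterministic on this event.

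*Step 3: integration over level sets.* Let $f$ attain the maximum in (1). Put
$$y_i=f_{I_i}-f_{J_i},\qquad\delta_i(t)=1\{f_{I_i}>t\}-1\{f_{J_i}>t\}.$$
By (2), $Q=\int\sum_i\delta_i(t)\,dt$.

Let $W=d^{1/8}$, and let $\mathcal C$ be the set of levels $t$ such that more than $d^{3/4}$ coordinates of $f$ lie in $[t-W,t+W]$. Its Lebesgue measure is at most $2Wd/d^{3/4}=2d^{3/8}$. The vector $g_j=\int_{\mathcal C}1\{f_j>t\}\,dt$ has $\|g\|^2\le4d^{7/4}$ and $|g^\top D_i|\le|y_i|$. By (5),
$$\int_{\mathcal C}\sum_i\delta_i(t)\,dt=\sum_ig^\top D_i\le C\sqrt{dQ}+Cd^{15/8}.\tag{8}$$

For $t\notin\mathcal C$, take $A=\{j:t<f_j\le t+W\}$ and $A'=\{j:t-W\le f_j\le t\}$. Let $a(t)=\sum_i|\delta_i(t)|$ be the number of arrows crossing level $t$, and let $b(t)$ count those among them with $|y_i|\ge W$. Every local arrow crosses level $t$, so $z\le a(t)$. Every nonlocal arrow that crosses level $t$ is counted by $b(t)$. Hence $\sum_i\delta_i(t)\le\nu+b(t)$, and the cut $\{j:f_j>t\}$ shows $M\le b(t)$. Since $16r^{1/4}+1\le W/2$ for large $d$, (6) gives
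$$\sum_i\delta_i(t)\le C\sqrt{\Gamma a(t)}+\tfrac12Wb(t).\tag{9}$$
This also holds if $A$ or $A'$ is empty, because there are then no local arrows.

The last term satisfies $W\int b(t)\,dt\le\sum y_i^2=Q$. For the other term, let $w_1,\dots,w_{d-1}$ be the gaps between consecutive ordered coordinates of $f$, and let $a_j$ be the number of arrows crossing gap $j$. Each $|y_i|$ is the sum of the gaps that arrow $i$ crosses, so $\sum_jw_j^2a_j\le Q$. Thus
$$\int\sqrt{a(t)}\,dt=\sum_jw_j\sqrt{a_j}\le\sqrt{dQ}.$$
Combining (8) and (9),
$$Q\le C\sqrt{d\,\Gamma Q}+Cd^{15/8}+Q/2.$$
Therefore $Q\le C(d\,\Gamma+d^{15/8})\le Cd\,\Gamma$, because $\Gamma\ge d/\log(e+d)$. ∎

### Proof of Theorem 2

Take $k=\min\{k_0,n/(2Nd)\}$ in Section 4.1, and let $d_\eta$ be a sufficiently large constant depending only on $\eta$.

* If $d\le d_\eta$, use (a) with $k_0=\eta/12$.
* If $d>d_\eta$ and $N\ge2$, use (b) with $k_0=\eta u/48$.
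* If $d>d_\eta$ and $N=1$, use (c) with $\ell=\lceil2\log_2d\rceil$ and $k_0=\lfloor u/\ell\rfloor/4$.

In every case $\beta\ge1-\eta/3$, and $m\ge c'_\eta\Delta$ for some $c'_\eta>0$. By (1), $Q<n$ as soon as one subject is idle, which fails with probability at most $2^{-n}$. Choose $c_\eta\le c'_\eta/4$ so small that $c_\eta\Delta\ge1$ forces $48/m\le\eta/3$ and $2^{-n}\le\eta/3$. Lemma 4 completes the proof. ∎

### Proof of Corollary 1

In the first statement, $\Delta/d\to\infty$. On the event of Theorem 2, and for $n\ge2d$, Lemma 1 gives $F\ge c_\eta\Delta/(2d)\to\infty$. The reference $F$ distribution eventually has mean at most $2$, so its critical value is at most $2/\alpha$.

Swapping samples within subjects turns $Q$ into $\epsilon^\top H\epsilon$, where $H$ is the hat matrix and $\epsilon$ is a vector of random signs. This has conditional mean $\operatorname{tr}H\le d-1$. So the permutation $p$-value is at most $d/Q$, which tends to zero on the same event. Since $\eta$ is arbitrary, the first statement follows.

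In the second statement, $Q\le C_0Nd\,\Gamma\le n/2$ with probability at least $1-\alpha$. On this event $F\le2Q/(d-1)\le4C_0N\Gamma$. ∎

### Proof of Corollary 2

Use the law of Theorem 2 at the root and any null laws at the other nodes. By Lemma 1, when $Q<n$ the root $p$-value $p_1$ is the upper tail at $Q$ of $nY$, where $Y\sim\text{Beta}\{(d-1)/2,(n-d+1)/2\}$. The product of $Y$ and an independent $\chi^2_n$ variable is $\chi^2_{d-1}$. Jensen's inequality therefore gives $\mathbb Ee^{nY/4}\le2^{(d-1)/2}$, and so $-2\log p_1\ge Q/2-d$.

With probability at least $1-\eta$, Fisher's statistic is thus at least $c_\eta\Delta/2-d$. This eventually exceeds the critical value, which is at most $2K/\alpha$. ∎

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

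Bertail, P., Gautherat, E. and Harari-Kermadec, H. (2008). Exponential bounds for multivariate self-normalized sums. *Electronic Communications in Probability* 13, 628–640.

Bhapkar, V. P. (1966). A note on the equivalence of two test criteria for hypotheses in categorical data. *Journal of the American Statistical Association* 61, 228–235.

Calkin, N. J. (1997). Dependent sets of constant weight binary vectors. *Combinatorics, Probability and Computing* 6, 263–271.

Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino* 49, 95–119.

Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *Journal of the American Statistical Association* 65, 702–711.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76–102.

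Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

La Rosa, P. S. et al. (2012). Hypothesis testing and power calculations for taxonomic-based human microbiome data. *PLoS ONE* 7, e52078.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Maxwell, A. E. (1970). Comparing the classification of subjects by two independent judges. *British Journal of Psychiatry* 116, 651–655.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics* 22, 357–368. Theorem numbering follows arXiv:math/0701806.

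Shi, P. and Li, H. (2017). A model for paired-multinomial data and its application to analysis of data on a taxonomic tree. arXiv:1702.04808.

Stuart, A. (1955). A test for homogeneity of the marginal distributions in a two-way classification. *Biometrika* 42, 412–416.

Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29. arXiv:2009.09304.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Z., Sun, X. and Hardin, J. W. (2011). Testing marginal homogeneity in clustered matched-pair data. *Journal of Statistical Planning and Inference* 141, 1313–1318.
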